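# Host Profit Maximization with Small Influencers: Near-Optimal Seed Divisions Always Exist but Are PPAD-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The host of an $n$-user social network buys seed users and divides them among $h$ competing merchants. Each merchant pays a concave function of its expected adoptions, and users may switch products. We study this problem for *small influencers*, meaning that no single seed controls more than a small fraction of any merchant's demand.

Suppose that activation does not depend on the product. We prove that, whatever rule users follow to choose and switch, every seed set has a division that earns almost as much as if adoptions could be handed out freely. The optimal profit can thus be estimated in randomized polynomial time with essentially the single-merchant guarantee. One call to a PPAD oracle yields an allocation with that guarantee.

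The oracle cannot be avoided. Under the Dynamic State Switching model with capped payments, it is PPAD-hard to earn an $h^{-1+\varepsilon}$ fraction of the optimum, even when the optimum is known within a factor $1-3/h$. Over live-edge models, the best revenue coefficient attainable in polynomial time is $\Theta(\log\log n/\log n)$, assuming subexponential hardness of PPAD. The obstacle disappears when $h$ is fixed, or when a seed's cost is at least proportional to the number of users it can affect.

The lower bounds rest on a new theorem about Sperner's lemma. With $M$ colors and a grid of *inverse-polynomial* side length, finding a cell with more than $M^{\varepsilon}$ colors is PPAD-complete.

## 1 INTRODUCTION

Influence maximization [16] asks for seed users from which a product will spread widely. On a commercial platform, the host makes this choice for several merchants at once. Chang et al. [3] formulated the resulting *host profit maximization* problem. Each merchant names a budget and a desired number of adoptions, and the host pays for the seeds. Users follow the Dynamic State Switching (DSS) model, in which they can abandon one product for another.

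**Host Profit Maximization.** Let an optimal solution have revenue $R$ and cost $C$. For one merchant, ROI-Greedy earns $R-C-C\ln(R/C)$, which is tight for general submodular revenue [15]. The central question is how much of this guarantee survives competition and switching. Chang et al. state a bound in which the logarithmic loss is multiplied by $h$. Their argument needs the profit to be submodular, and a four-user example shows that it is not (§ 2.3).

**Small Influencers.** We answer the question when each influencer is small compared with each contract. Conditions of this kind are common in social advertising [1]. They leave room for complicated behavior, since a user's final choice may be an arbitrary function of the many seeds that reach her.

**Theoretical Analyses and Solutions.** In this regime, competition and switching cost almost nothing in *value*. A fixed-point argument divides any seed set into approximately any prescribed market shares. They can cost almost everything in *computation*, because every allocation that serves more than a few merchants may encode a Brouwer fixed point. Estimation and approximation are therefore separated by a polynomial factor. Feige and Jozeph [10] proved that such separations exist, using problems built for the purpose. Here one arises in a problem posed by an application.

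Table 1 reports the *revenue coefficient* $\alpha$, for which the single-merchant guarantee holds with $\alpha R$ in place of $R$.

**Table 1: Results for concave contracts and small influencers**

| Setting | Coefficient | Complexity |
|---|---|---|
| Any rule, value only | $1-O(\varepsilon)$ | polynomial (Theorem 2) |
| Any rule, allocation | $1-O(\varepsilon)$ | one PPAD call, or $n^{O(h)}$ (Theorem 2) |
| Any rule, cost at least proportional to reach | $1-O(\varepsilon)$ | polynomial (Theorem 3) |
| Live-edge models | $\Omega(\log\log n/\log n)$ | polynomial; optimal if PPAD is subexponentially hard (Theorems 4, 7) |
| DSS, capped payments | $h^{-1+\varepsilon}$ | PPAD-hard (Theorem 6) |

All algorithms are randomized, and each theorem specifies the measure of smallness that it needs.

**Contributions and Roadmap.**

- We define a class of models with arbitrary adoption and switching rules, and show that DSS profit is not submodular (§ 2).
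- We reduce the value of the problem to that of a single merchant (§ 3.1), and give polynomial-time allocation algorithms for any number of merchants (§ 3.2).
- We prove that approximate Sperner is PPAD-hard at polynomial precision (§ 4.1).
- We derive nearly tight hardness for DSS and conditionally tight hardness for live-edge models (§ 4.2).
- We discuss earlier work (§ 5) and conclude (§ 6). The longer proofs are in the appendix.

## 2 PRELIMINARIES

The host owns a directed graph $G=(V,E)$ with $n$ users and edge weights $w_{u,v}$. Seeding $u$ costs $c(u)>0$. There are $h\ge2$ merchants. Merchant $i$ has budget $B_i$, influence threshold $I_i$ and price $p_i=B_i/I_i$, and we put $I_{\min}=\min_i I_i$.

An *allocation* $\mathbb S=(S_1,\dots,S_h)$ is a fixed tuple of disjoint seed sets. We call it a *division* of $S=\bigcup_iS_i$. We write $y^+=\max(y,0)$ and $\mathrm{clip}(y)=\min(y^+,1)$. The unsubscripted norm is the maximum norm.

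### 2.1 The Propagation Models

In the DSS model [3], the weights entering each user sum to at most 1, and users draw independent uniform thresholds in $[0,1]$. Seeds are active at time 0 and keep their products. The *weight of a product* at $v$ is the total weight from in-neighbors holding it. At time $t$, each non-seed reacts to the state at time $t-1$.

1. **Activation.** An inactive user becomes active if the weight from her active in-neighbors reaches her threshold.
2. **Adoption.** A newly active user takes a product of largest weight.
3. **Switching.** A previously active user moves to a product whose weight and price both strictly exceed those of her current product, if one exists.

Remaining choices, such as ties, follow any fixed local rule. Our algorithms use only the following properties.

**Definition 1. (Adoption model).** A random world $\omega$ is drawn independently of the allocation. Sampling and simulation take polynomial time, and the following hold.

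- The set of active users depends only on $S$ and $\omega$. Its expected size $\sigma(S)$ is the Linear Threshold or Independent Cascade spread [16].
- Seeds keep their products, and every active user ends with one product.
- Every active $v$ has an efficiently computable *exposure set* $A_v=A_v(S,\omega)\subseteq S$. Given $S$ and $\omega$, her final product is determined by the products assigned to $A_v$, and is one of them.

For DSS, take $A_v$ to be the seeds having a path to $v$ whose other users are all active non-seeds.

In a *live-edge model*, $\omega$ includes the live-edge graph of [16], and $A_v$ is the set of seeds that reach $v$ in it. One example is *cascade DSS*. Edges are live independently with given probabilities, and a user becomes active one step after a live in-neighbor does. Adoption and switching count only the weights of live edges, and ties go to the higher price.

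Let $\sigma_i(\mathbb S)$ be the expected number of users who end with product $i$. Then $\sum_i\sigma_i(\mathbb S)=\sigma(S)$.

**Definition 2. (Swing and footprint).** The *swing* $\lambda$ is the maximum of $\sum_i(\sigma_i(\mathbb S)-\sigma_i(\mathbb S'))^+$ over divisions $\mathbb S,\mathbb S'$ of a common set that differ at one seed. The *footprint* of $u$ is
$$\mathrm{fp}(u)=\max_{S\ni u}\ \mathbb E\,\bigl|\{v\text{ active}:u\in A_v\}\bigr|.$$

Clearly $1\le\lambda\le\max_u\mathrm{fp}(u)$. In a live-edge model, $\mathrm{fp}(u)=\sigma(\{u\})$.

### 2.2 Problem Definition

Fix a penalty ratio $\gamma_p>0$ and a reward ratio $0\le\gamma_r\le\gamma_p$. For $y$ expected adoptions, merchant $i$ pays
$$\phi_i(y)=p_i\bigl(\gamma_p\min(y,I_i)+\gamma_r(y-I_i)^+\bigr).$$
This is the contract of [3] less the constant $(1-\gamma_p)B_i$, which vanishes at their default $\gamma_p=1$. The function $\phi_i$ is concave and nondecreasing, with $\phi_i(0)=0$. Payments are *capped* if $\gamma_p=1$ and $\gamma_r=0$.

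**Definition 3. (HOST PROFIT MAXIMIZATION).** Maximize $P(\mathbb S)=R(\mathbb S)-C(S)$, where $R(\mathbb S)=\sum_i\phi_i(\sigma_i(\mathbb S))$ and $C(S)=\sum_{u\in S}c(u)$. The optimum is denoted OPT.

**Definition 4. (Revenue coefficient).** Let
$$\Psi(R,C)=\int_0^R(1-C/y)^+\,dy,$$
which equals $R-C-C\ln(R/C)$ when $R\ge C>0$. A number has *coefficient* $\alpha$ if it is at least $\Psi(\alpha R(\mathbb S^o),C(S^o))$ for every allocation $\mathbb S^o$. An allocation has coefficient $\alpha$ if its profit does.

In particular, coefficient $1-\varepsilon$ gives the single-merchant guarantee up to an additive $\varepsilon R(\mathbb S^o)$.

### 2.3 Problem Characteristics

**Theorem 1. (Non-submodularity).** *Under DSS, the profit need not be submodular in a merchant's seed set.*

*Proof.* Let users $a,b,z$ point to $v$ with weights $0.3,0.3,0.4$. Take $p_1=1$, $p_2=2$, $I_1=I_2=4$, $\gamma_p=1$ and $S_1=\{z\}$. The expected revenue from $v$ is $0.4$ if $S_2=\emptyset$, is $0.7$ if $S_2$ is $\{a\}$ or $\{b\}$, and is $2$ if $S_2=\{a,b\}$. All other terms are additive, and $0.4+2>0.7+0.7$. □

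This contradicts Theorem 2 of [3], on which the guarantees there rely. We instead pool the contracts:
$$\Phi(s)=\max\Bigl\{\sum_i\phi_i(y_i):y\ge0,\ \sum_iy_i=s\Bigr\},\qquad F(S)=\Phi(\sigma(S)).$$
The function $\Phi$ is concave and nondecreasing, so $F$ is monotone submodular. Every division of $S$ satisfies $R(\mathbb S)\le F(S)$.

## 3 HOST PROFIT MAXIMIZATION

### 3.1 The Pool-and-Divide Algorithm

Algorithm 1 selects seeds for the pooled contract and divides them afterwards. Its parameter $\alpha$ is the fraction of $F(S)$ that the division step can secure.

> **Algorithm 1** Pool-and-Divide
> 1. Run ROI-Greedy on an estimate of $\alpha F$ to obtain $S$.
> 2. Compute target market shares from the contracts.
> 3. Return a division that nearly meets the targets.

**Lemma 1. (Selection).** *In time polynomial in the input size and $1/\varepsilon$, one can find with high probability a set $S$ and a number $Z\le\alpha F(S)-C(S)$ such that $Z$ has coefficient $(1-2\varepsilon)\alpha$.*

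*Proof.* We follow [15]. By Chernoff and union bounds, polynomially many live-edge samples give a coverage function $\hat\sigma\in(1\pm\varepsilon)\sigma$ on all sets. Then $g=\alpha\Phi(\hat\sigma/(1+\varepsilon))$ is monotone submodular, and $(1-2\varepsilon)\alpha F\le g\le\alpha F$.

Repeatedly add the user with the largest ratio of marginal gain to cost, while this ratio exceeds 1. Fix any set $T\ne\emptyset$. At current value $y$, submodularity makes the best ratio at least $(g(T)-y)/C(T)$. The process therefore reaches value at least $g(T)-C(T)$. As the value passes a level $y<g(T)$, each unit costs at most $\min\{1,C(T)/(g(T)-y)\}$, and no unit ever costs more than 1. Integrating gives $Z:=g(S)-C(S)\ge\Psi(g(T),C(T))$. □

The *shortfall* of $\mathbb S$ from a vector $y$ is $\sum_i(y_i-\sigma_i(\mathbb S))^+$. The next lemma makes a small shortfall harmless, however much the prices differ.

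**Lemma 2. (Targets).** *Given $s>0$ and $\varepsilon\in(0,1)$, one can compute a probability vector $t$ whose support size $k$ satisfies $(k-1)I_{\min}\le s$. Every allocation with shortfall at most $\varepsilon^2s$ from $st$ has revenue at least $(1-\varepsilon)^2\Phi(s)$.*

*Proof.* Obtain a maximizer $y$ for $\Phi(s)$ by filling the linear pieces of the contracts in order of decreasing slope. At most one merchant has $0<y_i<I_i$, which bounds the support. Put
$$t_i=(1-\varepsilon)\,y_i/s+\varepsilon\,\phi_i(y_i)/\Phi(s),\qquad d_i=(st_i-\sigma_i)^+.$$
On the support, concavity gives $\phi_i(\sigma_i)\ge(1-d_i/(st_i))(1-\varepsilon)\phi_i(y_i)$. Sum these inequalities, using $\phi_i(y_i)/t_i\le\Phi(s)/\varepsilon$. □

**Lemma 3. (Division).** *For every $S$ and every probability vector $t$ supported on $k$ merchants, some division of $S$ has shortfall at most $(k-1)\lambda$ from $\sigma(S)t$.*

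*Proof.* We cut the seeds as one cuts a cake [26]. Given a probability vector $x$ on the $k$ merchants, split $[0,|S|)$ into consecutive half-open pieces of lengths $|S|x_i$. Draw $\upsilon$ uniformly from $[0,1)$, and give the $j$th seed to the owner of the point $j-1+\upsilon$. Let $G_i(x)$ be the mean of $\sigma_i$. Then $G$ is Lipschitz, $\sum_iG_i=\sigma(S)$, and $G_i(x)\le n^2x_i$.

Put $d_i=(\sigma(S)t_i-G_i(x))^+$ and $\Delta=\sum_id_i\le n$. The map $H(x)=(x+d)/(1+\Delta)$ sends the simplex to itself.

Suppose that $\|H(x)-x\|\le\eta$ and $\Delta>0$. Total excess equals total deficit, so some $i$ has $d_i=0$ and $G_i(x)\ge\Delta/k$. For this $i$ we have $\Delta x_i\le\eta(1+\Delta)$. Hence
$$\Delta^2\le2hn^3\eta.\tag{1}$$
By Brouwer's theorem, some $x$ has $\eta=0$, and thus $\Delta=0$.

At most $k-1$ seeds have an owner that depends on $\upsilon$. Fixing $\upsilon=0$ therefore adds at most $(k-1)\lambda$ to the shortfall. □

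The target $t$ is arbitrary, so the lemma also supplies the balanced distributions sought heuristically in [3].

**Sampling.** The division algorithms run on a list of sampled worlds. By Hoeffding and union bounds, polynomially many worlds estimate all adoption and exposure counts, for all allocations, within any inverse polynomial. Swing and footprints then at most double. Every nonzero $\sigma_i$ is at least 1, so revenues change by a factor $1\pm\varepsilon$. This affects only the absolute constants in $O(\varepsilon)$.

**Theorem 2. (Value of the Problem).** *In any adoption model with $\lambda\le\varepsilon^2I_{\min}$, the following hold.*

1. *Every $S$ has a division with $(1-\varepsilon)^2F(S)\le R(\mathbb S)\le F(S)$.*
2. *A number $Z\le\mathrm{OPT}$ with coefficient $1-O(\varepsilon)$ can be computed in randomized polynomial time.*
3. *An allocation with coefficient $1-O(\varepsilon)$ can be computed in randomized polynomial time with one call to a PPAD oracle. The call can be replaced by $n^{O(h)}$ evaluations.*

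*Proof.* For nonempty $S$, apply Lemma 2 with $s=\sigma(S)$ and then Lemma 3. The shortfall is at most $(k-1)\lambda\le\varepsilon^2s$, which proves part 1. Part 2 follows from Lemma 1 with $\alpha=(1-\varepsilon)^2$.

For part 3, select $S$ with $\alpha=1-O(\varepsilon)$. On sampled worlds, $G(x)$ is a weighted average over at most $k$ divisions. So $H$ is efficiently computable and polynomially Lipschitz, and finding an approximate fixed point is in PPAD [9, 22]. By (1), inverse-polynomial accuracy suffices. Alternatively, enumerate all divisions into consecutive pieces. □

### 3.2 Polynomial Time for Many Merchants

Call an active user *$d$-light* if $|A_v|\le d$, and let $s_d(S)$ be the expected number of such users. Light users can be divided without a fixed-point oracle.

**Lemma 4. (Light Users).** *Suppose that the worlds are listed explicitly and all footprints are at most $\varepsilon^4I_{\min}$. Given $S$, one can find with high probability a division with revenue at least $(1-O(\varepsilon))\Phi(s_d(S))$. The running time is $2^{\mathrm{poly}(d/\varepsilon)}$ times a polynomial in the input size.*

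The proof is in Appendix A.

**Theorem 3. (Proportional Costs).** *In any adoption model, suppose that every user satisfies*
$$\mathrm{fp}(u)\le\varepsilon^4I_{\min}\quad\text{and}\quad c(u)\ge\gamma_p\bigl(\max_ip_i\bigr)\,\mathrm{fp}(u)/D.$$
*Then coefficient $1-O(\varepsilon)$ is attainable with high probability, in time $2^{\mathrm{poly}(D/\varepsilon)}$ times a polynomial in the input size.*

*Proof.* Apply Lemma 1 with $\alpha=1-O(\varepsilon)$. Its output satisfies $C(S)\le F(S)\le\gamma_p(\max_ip_i)\sigma(S)$. Therefore
$$\mathbb E\sum_{v\text{ active}}|A_v|\le\sum_{u\in S}\mathrm{fp}(u)\le D\sigma(S).$$
For $d=\lceil D/\varepsilon\rceil$, Markov's inequality gives $s_d(S)\ge(1-\varepsilon)\sigma(S)$. Now apply Lemma 4. □

**Theorem 4. (Live-Edge Models).** *There is an absolute constant $\delta_0>0$ with the following property. In every live-edge model with $\max_u\sigma(\{u\})\le\delta_0I_{\min}$, coefficient $\Omega(\log\log n/\log n)$ is attainable in randomized polynomial time, for arbitrary costs.*

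*Proof.* Fix a small constant $\varepsilon$. Choose an integer $b=(\log n)^{\Theta(1)}\ge2$ small enough that Lemma 4 takes polynomial time for $d=4b$. Put $J=1+\log_bn$.

For any $S$, some $j$ is such that the users with $b^j\le|A_v|<b^{j+1}$ have expected number at least $\sigma(S)/J$. Keep each seed with probability $b^{-j}$. Each such user is then active and $4b$-light with probability at least $1-1/e-1/4>1/3$.

Trying all $j$ and polynomially many subsamples finds $S'\subseteq S$ with $s_{4b}(S')\ge\sigma(S)/(4J)$. Lemma 4 gives revenue $\Omega(F(S)/J)$ at cost at most $C(S)$. Select $S$ by Lemma 1 with the corresponding $\alpha=\Theta(1/J)$. □

## 4 HARDNESS OF SEED ALLOCATION

We reduce from the following problem, which builds on [14].

**Fact (Rubinstein [24], Theorem 3 and Lemma 1).** *There are absolute constants $L\ge1$ and $\varepsilon_0>0$ for which the following is PPAD-hard. Given a polynomial-time computable map $f:[0,1]^m\to[0,1]^m$ that is $L$-Lipschitz in the maximum norm, find $z$ with $\|f(z)-z\|\le\varepsilon_0$.*

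After rescaling and composing with projection onto the cube, we may take $f:\mathbb R^m\to[-\frac18,\frac18]^m$. A *solution* is a point with $\|f(z)-z\|\le3\delta$, where $1/\delta\ge16$ is a large integer constant. We write $|f|\ge\max(m,2)$ for the size of the instance.

### 4.1 Approximate Sperner at Polynomial Precision

Let $X_M=\{x\in[0,1]^M:\max_ix_i=1\}$.

**Theorem 5. (Few Colors).** *For every $\varepsilon\in(0,1)$ there is an integer $\kappa$ with the following property. For every $f$ and prime $M\ge|f|^\kappa$, one can construct a polynomial-time coloring $\chi:X_M\to[M]$ with $x_{\chi(x)}>0$. For every $x$, at least one of the following holds:*

- *the computation of $\chi(x)$ finds a solution of $f$;*
- *$\chi$ takes at most $M^\varepsilon$ values within distance $M^{-\kappa}$ of $x$.*

The proof is in Appendix B. It list-decodes $x$ and uses $f$ to move, in a stable way, to a message outside the list. Coordinates of codewords near that message then serve as thresholds, and few of them are close to the coordinates of $x$.

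**Corollary 1. (Approximate Sperner).** *For every $\varepsilon\in(0,1)$ and the corresponding $\kappa$, the following is PPAD-complete. Given a circuit for a Sperner coloring of the $M$-vertex simplex on the grid of side $M^{-\kappa-1}$, find more than $M^\varepsilon$ differently colored grid points that are pairwise within distance $M^{-\kappa-1}$.*

*Proof.* For hardness, color $q$ by $\chi(x)$, where $x_i=\min(1,Mq_i)$. Membership holds because a fully colored cell is a solution [12, 22]. □

Exhaustive search of a face finds $k$ colors in time $M^{O(k)}$. Thus $M^\varepsilon$ cannot be replaced by $M^{o(1)}$ at polynomial precision unless PPAD has subexponential algorithms.

### 4.2 From Colorings to Networks

Number the products by increasing price. Users cannot read these numbers, but they can compare products. Weighted plurality with weights $2,2,3$ computes the *dual discriminator* [11]:
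$$\mathrm{dd}(x,y,z)=\begin{cases}x&\text{if }x=y,\\ z&\text{otherwise.}\end{cases}$$
Switching will supply $\max(x,y)$. These two operations suffice to concentrate demand on a few products.

**Lemma 5. (Selector).** *For every $\varepsilon\in(0,1)$ there is an integer $\kappa'$ with the following property. Given $f$ and $h\ge|f|^{\kappa'}$, one can construct a circuit of $\mathrm{dd}$ gates in time $h^{O(1)}$. Its inputs are products $a_1,\dots,a_T$ and their pairwise maxima, and it has $T^3$ outputs.*

*For every rational distribution $q$ on $[h]$, either a polynomial-time computation on $q$ finds a solution of $f$, or there is a set $W$ of at most $h^\varepsilon$ products such that the following holds. If the $a_j$ are pairwise independent with law $q$, then with probability at least $1-1/h$:*

> $(*)$ *Some product occupies at least $1/36$ of the outputs, and every product outside $W$ occupies less than $1/100$.*

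The proof is in Appendix C.

Let $B=\sum_iB_i$. Call an instance *plain* if it has all of these properties:

- the graph is acyclic and all users have the same cost;
- payments are capped, with $I_i=n/h$ and $p_i=1+i/h$;
- every footprint is at most $I_{\min}/h^2$.

A plain instance has $\mathrm{OPT}\le B$ and $n\le B\le2n$. It satisfies the hypothesis of Theorem 2 with $\varepsilon=1/h$.

**Theorem 6. (Hardness under DSS).** *For every $\varepsilon\in(0,1)$, it is PPAD-hard to find an allocation with profit at least $h^{-1+\varepsilon}\,\mathrm{OPT}$ under DSS. This holds on plain instances with $\mathrm{OPT}\ge(1-3/h)B$, for every tie-breaking rule.*

**Theorem 7. (Hardness under Cascades).** *Consider cascade DSS on plain instances with $\mathrm{OPT}\ge(1-4/h)B$.*

1. *Earning any fixed positive fraction of OPT is PPAD-hard.*
2. *Suppose that, for some $\tau>0$, some PPAD problem has no randomized algorithm with running time $2^{O(N^\tau)}$ on inputs of size $N$. Then, for some constant $a$, no randomized polynomial-time algorithm earns $a\frac{\log\log n}{\log n}\,\mathrm{OPT}$ on all large instances.*

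The proofs are in Appendices D and E. Both constructions have an allocation with revenue at least $B/2$ and cost at most $B/h^3$. Since $\Psi(R,C)\ge R/2-C$, the same bounds apply to revenue coefficients.

**Tightness.** Giving all seeds to the merchant that maximizes $\phi_i(\sigma(S))$ earns at least $F(S)/h$. Coefficient $\Omega(1/h)$ is thus always attainable, so the exponent in Theorem 6 is optimal. Theorem 7 matches Theorem 4 up to a constant. Theorem 6 also rules out polynomial dependence on $D$ in Theorem 3, unless PPAD has randomized polynomial-time algorithms.

**The Role of Switching.** Disable switching in the instances of Theorem 6, and break ties uniformly. By symmetry, a uniformly random division of the candidate seeds gives each merchant $n/h$ adoptions on average. The variance bound (2) in Appendix A makes the expected total shortfall at most $n/h$. These instances are therefore easy without switching.

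## 5 RELATED WORK

**Viral Marketing.** Lu et al. [19] select seeds and then divide them fairly under the K-LT model, where a merchant's spread is additive once the union is fixed. Goyal and Kearns [13] separate activation from product choice, as Definition 1 does. Aslay et al. [1] and Lakhotia and Kempe [17] study budgeted advertisers whose campaigns spread independently. The latter obtain ratio $1-1/e$ for revenue when advertisers have no individual seed limits. Our guarantees allow exclusive adoption and need neither additivity nor submodularity of the individual spreads.

**Profit Maximization.** The problem and the DSS model are due to Chang et al. [3]. The bound $\Psi$ and the selection rule in Lemma 1 are due to Jin et al. [15]. The sampling in Lemma 4 adapts ideas for approximate equilibria [6, 18]. The subsampling in Theorem 4 follows the approach to unique coverage in [7].

**Approximate Fixed Points.** Gao et al. [12] prove that finding three colors is PPAD-complete when the side length is exponentially small. Our networks sample market shares and resolve only inverse-polynomial differences, so we cannot use their theorem. Rubinstein [25] used error-correcting codes to prove hardness of approximate fixed points in the Euclidean norm. As described in [12], this corresponds to a $1-\delta$ fraction of the colors at constant precision. Theorem 5 lowers the fraction to $M^{-1+\varepsilon}$ at polynomial precision. It does not use the recently announced PCP theorem for PPAD [21].

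**Estimation and Approximation.** The general separation is due to Feige and Jozeph [10]. Earlier PPAD-hardness results with social influence, such as [5], concern equilibria. Theorems 6 and 7 concern a single decision maker who maximizes profit.

## 6 CONCLUSION

With concave contracts and small influencers, many competing merchants are worth almost as much to the host as one pooled merchant, regardless of how users choose and switch. Collecting that value reduces to a fixed-point computation. Under DSS with capped payments, collecting even an $h^{-1+\varepsilon}$ fraction is PPAD-hard. The single-merchant guarantee is nearly attainable in polynomial time for few merchants or for costs proportional to reach. These results are worst-case, and making the algorithm of Theorem 3 practical remains open.

## APPENDIX

Auxiliary notation is local to each appendix.

## A PROOF OF LEMMA 4

Let $s=s_d(S)$, which we may assume positive. Take $t$ from Lemma 2 with parameter $2\varepsilon$, and use only the $k$ merchants in its support. The case $k=1$ is trivial. Otherwise $k\le2s/I_{\min}$.

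Assign products to seeds independently with law $q$. Let $sG_i(q)$ be the expected number of light users who end with product $i$. Coupling the at most $d$ relevant seeds gives
$$\|G(q)-G(q')\|_1\le d\|q-q'\|_1.$$

We factor $G_i(q)=q_ir_i(q)$ as follows. Draw a light pair $(\omega,v)$ with probability proportional to that of $\omega$, and pad $A_v$ with dummies to $d$ slots. Put product $i$ in a uniformly random slot, and fill the other slots independently from $q$. Define
$$r_i(q)=d\cdot\mathbb E\left[\frac{\mathbf 1\{v\text{ ends with }i\}}{\text{number of slots holding }i}\right]\in[0,d].$$
The factorization holds because the final product occupies at least one slot.

**Step 1: A good distribution of bounded density.** Let $K=\lceil5d/\varepsilon^2\rceil$, and let $\mathcal Q$ be the set of probability vectors $q\le Kt$. Apply Brouwer's theorem to the map that sends $q$ to the Euclidean projection of $q-(G_i(q)/t_i)_i$ onto $\mathcal Q$. A fixed point $q^*$ minimizes $\sum_iq_iG_i(q^*)/t_i$ over $\mathcal Q$.

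Let $\theta=\max_iG_i(q^*)/t_i\ge1$. This maximum is attained on the support of $q^*$. Every $i$ with $q_i^*<Kt_i$ must therefore have $G_i(q^*)=\theta t_i$. The other merchants have total $t$-mass at most $1/K$. Consequently,
$$\sum_i(t_i-G_i(q^*))^+\le\frac1K,\qquad1-\frac1\theta\le\frac1K,\qquad q_i^*=t_i\min\Bigl(K,\frac{\theta}{r_i(q^*)}\Bigr).$$
Replacing $\theta$ by 1 in the last formula changes $q^*$ by at most $1/K$ in $\ell_1$.

**Step 2: Guessing the distribution.** Let $\hat q$ be the empirical law of $N=25K^6d^4$ independent samples from $q^*$. The number $r_i(\hat q)$ averages a $[0,d]$-valued function over $(d-1)$-tuples of sample indices. Tuples with repeated indices cause bias at most $d^3/N$. One sample changes the average by at most $d^2/N$, so the variance is at most $d^4/N$ [8]. Hence
$$\mathbb E|r_i(\hat q)-r_i(q^*)|\le\frac{2}{5K^3}.$$
With probability at least $1/2$, the $t$-weighted sum of these errors is at most $4/(5K^3)$.

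The algorithm does not know $q^*$, so it samples from $t$. Since $q^*\le Kt$, the same event has probability at least $K^{-N}/2$. It estimates each $r_i(\hat q)$ within $1/(5K^3)$ by simulation, obtaining $\hat r_i$. It then normalizes the vector $(t_i\min(K,1/\hat r_i))_i$ to a distribution $q$.

The function $\min(K,1/r)$ is $K^2$-Lipschitz in $r$. On the good event, the vector is therefore within $2/K$ of $q^*$ in $\ell_1$, and $\|q-q^*\|_1\le4/K$. It follows that
$$\sum_i(t_i-G_i(q))^+\le(4d+1)/K\le\varepsilon^2.$$

**Step 3: Rounding.** Draw one division from $q$. The world-averaged number of its light adopters of product $i$ is $Y_i=\sum_aw_ag_{a,i}$. Here $a$ ranges over light pairs, $w_a$ is the probability of the world, and $g_{a,i}$ is an indicator depending only on the exposure set of $a$.

Let $\mu=\max_u\mathrm{fp}(u)$, and use the orthogonal decomposition of functions of independent variables [8]. The component of $g_{a,i}$ indexed by a nonempty $T\subseteq S$ vanishes unless the exposure set contains $T$. Such pairs have total weight at most $\mu$. By Cauchy–Schwarz, $\|Y_i^T\|_2^2\le\mu\sum_aw_a\|g_{a,i}^T\|_2^2$. Summing over $T$ gives $\mathrm{Var}\,Y_i\le\mu\,\mathbb EY_i$, and so
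$$\mathbb E\sum_i|Y_i-\mathbb EY_i|\le\sqrt{k\mu s}.\tag{2}$$

The right side is at most $\sqrt2\,\varepsilon^2s$. With probability at least $1/2$, the shortfall from $st$ is thus at most $4\varepsilon^2s$, and Lemma 2 applies. Repeat Steps 2 and 3 a total of $O(K^N\log n)$ times, and keep the best division. □

## B PROOF OF THEOREM 5

Put $s=\lceil2/\varepsilon\rceil$, $b=\lfloor M^{1/s}\rfloor+1$, $K=b^s$ and $Q=M^s$. For large $\kappa$ we have $M<K\le M^2$.

Let $K_r=(1-\delta)^rK$, and let $N=O(\log M)$ be the least integer with $K_N<1$. Put
$$\rho=\delta^N,\qquad\Gamma=\rho\mathbb Z^m\cap[-1,1]^m.$$
Then $|\Gamma|\le M^\ell$ for an integer $\ell=O(m)$. Set $A=sb\ell$.

**Step 1: A list-decodable code.** We need an efficient encoding $E:\Gamma\to\{1/Q,2/Q,\dots,1\}^M$ with the following property. For any word, at most $K$ messages agree with it in more than $A$ positions, and they can be listed in polynomial time. The Parvaresh–Vardy code [23] has this property. We recall the argument, following [27].

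Identify symbols with $\mathbb F_M^s$, positions with $\mathbb F_M$, and messages with distinct polynomials $g$ of degree less than $\ell$. Fix an irreducible polynomial $\Pi$ of degree $\ell$, and let $g_j=g^{b^j}\bmod\Pi$. The symbol at position $y$ is $(g_0(y),\dots,g_{s-1}(y))$.

Since $b^s>M$, linear algebra gives a nonzero $s$-variate polynomial $H$, with individual degrees less than $b$, that vanishes on all symbols of the received word. If $g$ agrees in more than $A$ positions, then $H(g_0,\dots,g_{s-1})$ has more roots than its degree, so it is zero. Thus $g$ is a root of $H(Z,Z^b,\dots,Z^{b^{s-1}})$ in the field $\mathbb F_M[X]/\Pi$. This polynomial is nonzero and has degree less than $K$. Finding $\Pi$ and the roots takes deterministic time $M^{O(1)}$ [2, 28].

**Step 2: A weighted list.** For $v\in\Gamma$, define
$$\mu_x(v)=\mathrm{clip}\Bigl(\sum_{i=1}^M\mathrm{clip}\bigl(2-8Q\,|x_i-E(v)_i|\bigr)-A\Bigr).$$
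If the $i$th summand is positive, then $E(v)_i$ is the symbol nearest to $x_i$. By Step 1, the measure $\mu_x$ has support size at most $K$ and is efficiently computable. Moreover,
$$\|\mu_x-\mu_{x'}\|_1\le16KQM\,\|x-x'\|,\tag{3}$$
$$\mu_x(v)<1\ \Longrightarrow\ |x_i-E(v)_i|\le\tfrac1{8Q}\text{ for at most }A\text{ indices }i.\tag{4}$$

**Step 3: Moving away from the list.** Let $\psi(y)=y\cdot\mathrm{clip}(2-4\|y\|)$. This map is 3-Lipschitz and satisfies $\|\psi\|\le\frac14$. It is the identity for $\|y\|\le\frac14$ and vanishes for $\|y\|\ge\frac12$.

Let $\tilde f$ be $f$ rounded to multiples of $\zeta$, where the inverse polynomial $\zeta\le\delta$ is fixed in Step 5. Starting from $z_0=0$, compute for $0\le r<N$
$$u_r=\frac1{K_r}\sum_v\mu_x(v)\,\psi\Bigl(\frac{v-z_r}{\delta^r}\Bigr),\qquad z_{r+1}=z_r+\delta^r\tilde f(u_r).$$
Test whether any $u_r$ is a solution. All numbers have polynomial length, and $\|z_N\|\le\frac15$.

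Let $\mathcal B_r$ be the closed ball of radius $\delta^r$ about $z_r$. We claim that, if no $u_r$ is a solution, then
$$\mu_x(\mathcal B_r)\le K_r\qquad\text{for all }r\le N.\tag{5}$$
This holds for $r=0$. Suppose that it holds for $r$ and fails for $r+1$.

For $v\in\mathcal B_{r+1}$, the vector $(v-z_r)/\delta^r$ is within $2\delta$ of $f(u_r)$. Its norm is at most $\frac14$, so $\psi$ fixes it and $v\in\mathcal B_r$. These points have mass $\theta K_r$ for some $\theta\in(1-\delta,1]$. The rest of $\mathcal B_r$ has mass at most $(1-\theta)K_r$, and points outside $\mathcal B_r$ contribute nothing. Hence
$$\|u_r-f(u_r)\|\le2\delta\theta+(1-\theta)\bigl(\tfrac14+\tfrac18\bigr)<3\delta.$$
So $u_r$ is a solution, which proves the claim.

**Step 4: The coloring.** We round $z_N$ with diagonal shifts, as in equiangle sampling [4]. With coordinatewise floors, put
$$v_i(x)=\rho\Bigl\lfloor\frac{z_N}\rho+\frac{i-1}M\mathbf 1\Bigr\rfloor,\qquad e_i(x)=E(v_i(x))_i,$$
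$$\chi(x)=\min\{i:x_i\ge e_i(x)\}.$$
Since $0<e_i\le1$ and some $x_i=1$, the color exists and $x_{\chi(x)}>0$.

From now on, fix $x$ for which no solution was found. Every $v_i(x)$ lies in $\Gamma\cap\mathcal B_N$, so its weight is less than 1 by (5). As $i$ increases, each coordinate of $v_i(x)$ changes at most once. There are thus at most $m+1$ distinct points $v_i(x)$. By (4),
$$|x_i-e_i(x)|>\tfrac1{8Q}\quad\text{for all but }(m+1)A\text{ indices }i.\tag{6}$$

**Step 5: Stability.** Let $\|x'-x\|\le M^{-\kappa}$, and mark the quantities computed from $x'$ with primes. Put $\Delta=\|\mu_x-\mu_{x'}\|_1$ and $d_r=\|z_r-z_r'\|$.

Suppose that $r<N$ and $d_r\le\delta^r/2$. The sums defining $u_r$ and $u_r'$ then involve only points of $\mathcal B_r$. Using (5) for $x$ alone, together with $K_r\ge1$, we get $\|u_r-u_r'\|\le3d_r/\delta^r+\Delta$. Therefore
$$d_{r+1}\le(1+3L)d_r+L\Delta+2\zeta.$$

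Because $L$ and $\delta$ are constants, both $(1+3L)^N$ and $1/\rho$ are polynomial in $M$. By (3), we can fix $\zeta=M^{-O(1)}$ and a large constant $\kappa$ such that
$$(1+3L)^N(L\Delta+2\zeta)<\frac{\rho}{2M}\quad\text{and}\quad M^{-\kappa}\le\frac1{8Q}.$$
Induction gives $d_r<\rho/(2M)$ for all $r\le N$.

**Step 6: Counting colors.** As $x'$ varies, each coordinate of $z_N'/\rho$ stays in an open interval of length $1/M$. Such an interval contains at most one multiple of $1/M$. So $v_i(x')$ is constant in $x'$ for all but $m$ indices $i$.

Together with (6), this shows that the truth value of $x_i'\ge e_i(x')$ is constant for all but $m+(m+1)A$ indices. The first true index therefore takes at most
$$(m+1)(A+1)=O(sm^2M^{\varepsilon/2})$$
values. This is at most $M^\varepsilon$ for large $\kappa$. □

## C PROOF OF LEMMA 5

Take a prime $M\in[2h,4h]$, and take $\chi$ and $\kappa$ from Theorem 5 with exponent $\varepsilon/2$. Put $\xi=M^{-\kappa}/(8h)$ and $T=\lceil h^2/\xi^2\rceil$.

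**Step 1: A rule that uses only comparisons.** A distribution $q$ cuts $[0,1]$ into consecutive pieces of lengths $q_1,\dots,q_h$. Let $Z(q)$ be the set of their endpoints, and define
$$x_l(q)=\mathrm{clip}\Bigl(8h\cdot\mathrm{dist}\bigl(\tfrac l{M+1},Z(q)\bigr)-1\Bigr),\qquad l\in[M].$$
The middle half of a longest piece contains a mark $l/(M+1)$, so $x(q)\in X_M$. Let $\mathrm{Sel}(q)$ be the product whose piece contains the mark numbered $\chi(x(q))$.

Suppose that computing $\chi(x(q))$ finds no solution. Call $\hat q$ *close* if its partial sums are within $\xi$ of those of $q$. Then $\|x(\hat q)-x(q)\|\le M^{-\kappa}$. The mark selected for $\hat q$ is more than $1/(8h)\ge\xi$ away from $Z(\hat q)$, so it has the same owner under $q$ and $\hat q$. Thus $\mathrm{Sel}$ takes at most $M^{\varepsilon/2}$ values on close distributions.

Let $W$ consist of these values and all products with $q_i\ge1/40$. For large $\kappa'$ we have $|W|\le h^\varepsilon$.

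Now let $\hat q$ be the empirical law of $a_1,\dots,a_T$. By Chebyshev's inequality and a union bound, it is close with probability at least $1-1/h$. The comparisons $[a_i<a_j]$ determine $Z(\hat q)$. From them, a polynomial-size Boolean circuit computes an index $j$ with $a_j=\mathrm{Sel}(\hat q)$.

**Step 2: Simulation by dd gates.** Suppose that three wires hold distinct products $\mathsf t,\mathsf f,\mathsf w$. Read $\mathsf t$ as true and $\mathsf f$ as false. For truth values $p,p'$ and arbitrary products $x,y$, direct substitution verifies:

| Operation | Formula |
|---|---|
| $p\wedge p'$ | $\mathrm{dd}(p,p',\mathsf f)$ |
| $\neg p$ | $\mathrm{dd}(\mathrm{dd}(\mathrm{dd}(p,\mathsf t,\mathsf w),\mathsf w,\mathsf f),\mathsf f,\mathsf t)$ |
| $[x\ne y]$ | $\mathrm{dd}(\mathrm{dd}(x,y,\mathsf t),\mathsf t,\mathsf f)\wedge\neg\,\mathrm{dd}(\mathrm{dd}(x,y,\mathsf f),\mathsf f,\mathsf t)$ |
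| if $p$ then $x$ else $y$ | $\mathrm{dd}(\mathrm{dd}(p,\mathsf f,x),\mathrm{dd}(\neg p,\mathsf t,x),y)$ |

Also $[a_i<a_j]=[\max(a_i,a_j)\ne a_i]$. Hence a polynomial-size dd circuit has output $o=\mathrm{Sel}(\hat q)$ whenever the three wires are distinct. Replace its output by
$$\mathrm{dd}\bigl(\mathsf t,\mathsf f,\mathrm{dd}(\mathsf t,\mathsf w,\mathrm{dd}(\mathsf f,\mathsf w,o))\bigr).$$
This equals $o$ if the wires are distinct, and equals the repeated product otherwise. Make one copy for each of the $T^3$ ordered triples of inputs.

**Step 3: Output frequencies.** Let $\hat q$ be close. If $\max_i\hat q_i\le1/6$, then at most $3\sum_i\hat q_i^2\le1/2$ of the triples have a repetition, so $\mathrm{Sel}(\hat q)$ occupies at least half of the outputs. Otherwise, a most frequent product occupies at least $(1/6)^2$ of them.

A product $i\notin W$ has $\hat q_i<1/40+2\xi\le1/20$ and appears only as a repeated product. It occupies at most $3\hat q_i^2<1/100$ of the outputs. □

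## D PROOF OF THEOREM 6

Take the circuit of Lemma 5 with exponent $\varepsilon/2$ and a sufficiently large $h=|f|^{O(1)}$. Since activation is random, we represent each wire by a *bundle* of $N$ users, as in von Neumann's multiplexing [29].

A bundle *reads* another with weight $w$ if each of its users has an edge of weight $w/N$ from every user of the other. The weights read by a bundle sum to 1. Input bundles have level 1, and every other bundle is one level above the highest bundle it reads. For an input bundle $X$, let $X^{(l)}$ be its copy at level $l$, obtained through a chain of weight-1 reads.

**Step 1: Modules.** A module has $T$ input bundles and three further parts.

*Comparison.* For each pair of input bundles $X,Y$, create the following bundles.

- $Z_3$ reads $X$ with weight $1/3$ and $Y^{(2)}$ with weight $2/3$.
- $Z_4$ reads $Z_3$ with weight $3/5$ and $X^{(3)}$ with weight $2/5$.
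- For $l\ge4$, $Z_{l+1}$ reads $Z_l$ with weight $3/4$ and $X^{(l)}$ with weight $1/4$.

Stop at the first $Z_l$ with $\frac15(\frac34)^{l-4}\le10^{-3}/h$. This bundle represents the maximum.

*Logic.* Each dd gate is a bundle reading its arguments with weights $2/7,2/7,3/7$. Insert copies so that every gate reads only the preceding level and all outputs have the same level.

*Audience.* Add $h$ times as many bundles as have been created so far. Each reads all $T^3$ outputs with equal weights.

Let the module have $\Lambda$ levels and $b$ bundles. Put
$$\nu=10^{-4}h^{-2},\qquad\eta=\nu/(\Lambda+2),\qquad N=\lceil\eta^{-2}\ln(2hb)\rceil,\qquad n_0=bN.$$

**Step 2: The network.** Choose a prime $r\ge hT/\eta^2$ of polynomial size. The *candidates* are the points of $U=\mathbb F_r^2$. Identify the $r^2$ nonvertical lines with the elements of $\mathbb F_{r^2}$, and fix distinct $\tau_1,\dots,\tau_T$ in that field.

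Create one module for each $(y,z)\in\mathbb F_{r^2}^2$. Its $j$th input bundle is attached to the line $y\tau_j+z$. Every user of that bundle has an edge from the $l$th point of the line, for $1\le l\le r$, with weight proportional to $1+2^{-l}$ and total weight 1. The lines of a random module are uniform and pairwise independent.

There are $n=r^2+n_0r^4$ users. Give each the cost $2n_0$, and use the plain contracts. A candidate feeds at most a $T/r$ fraction of the modules. Hence every footprint is at most $2nT/r\le n/h^3$, and the instance is plain.

Seeding all of $U$ activates everyone, so $F(U)=B$. The cost is $2n_0r^2\le B/h^3$. Theorem 2 gives a division with revenue at least $(1-2/h)B$, so $\mathrm{OPT}\ge(1-3/h)B$.

**Step 3: Decoding an allocation.** Removing all seeds inside a module affects only its $n_0$ users. This loses at most $2n_0$ in revenue, and saves at least that much if the module had a seed. We may therefore assume $S\subseteq U$. Put $\beta=|S|/r^2$.

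Distinct subsets of a line have distinct weights, so a line containing a seed has a unique heaviest product. Assign product 1 to seedless lines. Let $q$ be the law of the product of a random line, and run the computation of Lemma 5 on $q$. Assume that it finds no solution, and let $W$ be the resulting set. We show that the profit is small.

Call a module *good* if its line products satisfy $(*)$ and each of its lines has seeded fraction within $\eta$ of $\beta$. The seed count of a random line is a sum of $r$ pairwise independent indicators and has mean $\beta r$. By Chebyshev's inequality, the second condition fails for at most a $T/(4\eta^2r)\le1/h$ fraction of the modules. Thus at most a $2/h$ fraction are bad.

Call a module's thresholds *typical* if, in each bundle, their empirical distribution function is uniformly within $\eta$ of the identity. By [20], this fails with probability at most $2be^{-2N\eta^2}\le1/h$. Fix a good module with typical thresholds.

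**Step 4: Activation.** Define ideal active fractions by $\bar a_X(t)=\beta\,\mathbf 1\{t\ge1\}$ for input bundles. For other bundles, put $\bar a_X(0)=0$ and $\bar a_X(t)=\sum_Yw_{YX}\bar a_Y(t-1)$, where $w_{YX}$ is the reading weight.

The seeded weight of a line is within $1/r\le\eta$ of its seeded fraction. So the true active fraction of an input bundle is within $3\eta$ of the ideal one. Each further level adds at most $\eta$. All true fractions are therefore within $\nu$ of the ideal ones, at all times.

If $\beta<1/h$, at most a $2/h$ fraction of the audience is active. In Step 5 we assume $\beta\ge1/h$, so that $\nu\le10^{-4}\beta/h$.

No user at level $l$ activates after time $l$. Call her *punctual* if she activates at time $l$, and *early* if she activates before. Put $e_X=\bar a_X(l-1)/\beta$. In bundle $X$, the early fraction is at most $e_X\beta+\nu$, and the punctual fraction is at least $(1-e_X)\beta-2\nu$.

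**Step 5: Products.** A bundle at level $l$ *carries* $x$ if all its punctual users hold $x$ from time $l$ on. This holds whenever $x$ is the strictly heaviest product at the bundle at all times from $l-1$ on. Input bundles and their copies carry their line products and have no early users.

*Comparison.* Let $X,Y$ carry $x,y$. The early users of $Z_3$ form a fraction $\beta/3\pm\nu$ and adopt $x$ at time 2. If $x\ne y$, then $y$ is heavier from that time on. So at time 3 the early users hold $\max(x,y)$ and the punctual users adopt $y$. Nothing in $Z_3$ changes afterwards.

If $x>y$, the weight of $x$ at $Z_4$ is at least $\frac35(\frac\beta3-\nu)+\frac25(\beta-\nu)$. If $y\ge x$, the weight of $y$ is at least $\frac35(\beta-\nu)$. The total weight is at most $\beta+\nu$, so both are strict majorities. Hence $Z_4$ carries $\max(x,y)$, with $e_{Z_4}=1/5$.

At each later $Z_l$, the maximum has weight at least $\frac34(\frac45\beta-2\nu)$, again a strict majority. Each step multiplies $e$ by $3/4$. The last bundle thus carries the maximum and has $e\le10^{-3}/h$. Averaging preserves this bound on $e$ in the logic and the audience.

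*Logic.* Suppose that the bundles read by a gate all carry products, and that those carrying $x$ have total reading weight $w$. From the time equal to their level on, whatever the early users do, the weight of $x$ is
$$w\beta\pm\bigl(10^{-3}\beta/h+2\nu\bigr)\subseteq w\beta\pm\frac{\beta}{500h}.\tag{7}$$
At a dd gate, the correct product leads every other by at least $1/7$ in $w$. By induction, every gate and copy carries its correct value.

*Audience.* Here (7) holds with $w$ equal to a product's share of the outputs. By $(*)$, a punctual user first adopts a product with share at least $\frac1{36}-\frac1{250h}$. A switch lowers this share by at most $\frac1{250h}$. Prices increase with each switch, so there are at most $h-1$ switches. Her final product has share at least $\frac1{36}-\frac1{250}>\frac1{100}$, and therefore lies in $W$.

**Step 6: Revenue.** The expected number of users ending with a product outside $W$ is bounded as follows.

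| Source | Bound |
|---|---|
| Candidates | $n/h$ |
| Bad modules | $2n/h$ |
| Modules with atypical thresholds | $n/h$ |
| Bundles outside the audience | $n/h$ |
| Remaining audience: early users, or all active users if $\beta<1/h$ | $2n/h$ |

Prices are at most 2, and each merchant in $W$ pays at most $2n/h$. The profit is thus at most $2(h^{\varepsilon/2}+7)n/h$. For large $h$, this is less than $h^{-1+\varepsilon}\,\mathrm{OPT}$. Hence every allocation with the required profit yields a solution of $f$ in Step 3. The construction and the decoding take deterministic polynomial time. □

## E PROOF OF THEOREM 7

Take the circuit of Lemma 5 with exponent $1/2$, a large $h=|f|^{O(1)}$, and an integer $J$ with $\log_2(2h^3T)\le J\le h^{1/4}$.

**Construction.** Create a set $U$ of $2^{3J}$ candidates. For each *scale* $j\in\{J+1,\dots,2J\}$, create $2^{6J}$ modules.

A module has $T$ input users. Each has an equal-weight edge from every candidate, live with probability $2^{-j}$. All other edges are always live. Each gate is one user, and copies make the circuit layered. A dd gate has weights in the ratio $2:2:3$. A maximum gate has two equal weights, which is correct because ties go to the higher price.

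A final user reads all outputs with equal weights and points to a set of leaves. The leaves are $h$ times as numerous as the rest of the module. Let $n_0$ be the module size, give every user the cost $2n_0$, and use the plain contracts.

We have $\log n=\Theta(J)$. Every footprint is at most $2nT2^{-J}\le n/h^3$, so the instance is plain. Also $\sigma(U)\ge(1-1/h)n$ and $C(U)\le B/h^3$. Theorem 2 gives $\mathrm{OPT}\ge(1-4/h)B$.

**Decoding.** As in Appendix D, we may assume $S\subseteq U$. There are three kinds of scale.

- If $|S|2^{-j}\le1/(hT)$, a module contains an active user with probability at most $1/h$.
- If $|S|2^{-j}\ge hT$, all inputs of a module are active with probability at least $1-Te^{-hT}\ge1-1/h$. Call such a scale *dense*.
- At most $2\log_2(hT)+1$ scales are of neither kind.

At a dense scale, condition on all inputs being active. Their products are independent with a common law $q^{(j)}$. Let $N_i\sim\mathrm{Bin}(|S_i|,2^{-j})$. Then $q^{(j)}_i$ is proportional to
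$$\sum_{t\ge1}\Pr[N_i=t]\prod_{l<i}\Pr[N_l\le t]\prod_{l>i}\Pr[N_l<t],$$
which can be computed exactly in time $2^{O(J)}$.

Run the computation of Lemma 5 on each $q^{(j)}$. If no solution is found, there are sets $W_j$ of size at most $\sqrt h$ as in that lemma. The in-neighbors of each gate activate simultaneously, so nobody switches and the circuit is evaluated exactly. With probability at least $1-2/h$, all leaves of a dense module adopt a product in $W_j$. The revenue is therefore at most
$$2n\Bigl(\frac{J}{\sqrt h}+O\Bigl(\frac1h\Bigr)+\frac{2\log_2(hT)+1}{J}\Bigr)=O\Bigl(\frac{\log h}{J}\Bigr)\cdot\mathrm{OPT},$$
with an absolute implied constant. Any larger profit yields a solution of $f$ in time $2^{O(J)}$.

**Parameters.** For part 1, take $J=\lceil K\log_2h\rceil$ with a large constant $K$. The reduction is polynomial, and the ratio is $O(1/K)$.

For part 2, the assumption and PPAD-hardness give some $\tau'\in(0,1/5)$ such that solutions of $f$ cannot be found in randomized time $2^{O(|f|^{\tau'})}$. Take $J=\lceil|f|^{\tau'}\rceil$. Then $(\log h)/J=O(\log\log n/\log n)$, with a constant depending on $\tau'$. A polynomial-time algorithm exceeding this ratio by a large enough constant would solve $f$ in time $2^{O(J)}$, a contradiction. □
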